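\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\hX}{\hat{X}}

\title{Infinite Diversity in Coded TE-QKD Channels:\\ A Short Proof for Soft Reconciliation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the infinite-diversity theorem of Al-Qahtani, Li, and Boutros for time-entanglement quantum key distribution (TE-QKD) with Gaussian jitter, Gray-labeled bins, and a fixed linear code aligned with the photon labels. The theorem says that soft reconciliation has infinite diversity exactly when the code is deficient with respect to the maximal finite diversity (MFD) property. The original proof analyzes the case where Alice holds the all-zero word. Ours treats every word of Alice, with the MFD property taken relative to that word. It rests on one observation: no point is closer than $1/2$ to both of two non-adjacent bins. The proof uses the exact channel, covers both the exact and the simplified {\em a posteriori} decoder, and also gives the diversity order when it is finite. We further show that Alice's word matters. If the error probability is averaged over her word, MFD deficiency at zero is not sufficient. The correct condition is then that every non-zero codeword has two or more ones in some photon label.
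\end{abstract}

%%--------------------------------------------------------------
\section{Introduction}
In time-entanglement quantum key distribution (TE-QKD), Alice and Bob read their raw keys from the time bins in which they detect entangled photons. Detector jitter makes the two keys differ. Alice therefore publishes the syndrome of her word in a linear code, and Bob searches the corresponding coset with the help of his own arrival times. The \emph{diversity order} of this reconciliation is the exponent $d$ in the decay $\gamma^{-d}$ of its error probability, where $\gamma$ is the signal-to-noise ratio (SNR).

Boutros and Soljanin~\cite{BS} characterized this channel and showed that its uncoded diversity is $1/2$. Al-Qahtani, Li, and Boutros~\cite{ALB} then discovered that a short code can make the diversity infinite. Their main result, \cite[Theorem~2]{ALB}, states that this happens under soft-decision decoding if and only if the code is \emph{MFD deficient}, i.e., no non-zero codeword is made only of the zero label and the labels of the bins next to it. Their proof, the only one known to us, expands the probabilities of bin jumps, estimates the probability of crossing a guard zone beyond a bin border, and fits a cube of such zones inside each pairwise decision region.

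These steps can all be avoided. Wherever the decoder prefers a wrong word, the density of Bob's observation is bounded, up to a constant, by the smaller of the two decoding metrics. If the two words place some photon at least two bins apart, this minimum is exponentially small at every point. Hence the shape of the decision region is irrelevant.

One point in the statement needs care. The proof in~\cite{ALB} invokes linearity to take Alice's word equal to zero. However, adding a word to Gray labels does not preserve the adjacency of bins, and the diversity does depend on Alice's word. Read as a statement about the zero word, \cite[Theorem~2]{ALB} is true and is proved below in full. Read as a statement about the average over Alice's word, its claim that MFD deficiency suffices is false, and we prove the corrected equivalence.

\paragraph*{Our Main Contributions}
The code and the frame size are fixed and $\gamma\to\infty$. Under the model and the alignment assumption of~\cite{ALB}, recalled in Section~\ref{sec_model}, we obtain the following.
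\begin{itemize}
\item Theorem~\ref{thm_soft} proves the three statements of \cite[Theorem~2]{ALB} for every word of Alice, with the MFD property taken at that word. No estimate from~\cite{ALB} or~\cite{BS} is used, and the frame borders are not neglected.
\item In the deficient case, the error probability is $\cO(e^{-\gamma/16})$. The exponent guaranteed in~\cite{ALB} is $\gamma/(4(1+\sqrt{L})^2)$ for $L$ photons per word. In the other case, three more lines give the exact diversity order, whose proof is announced but omitted in~\cite{ALB}.
\item Corollary~\ref{cor_average} gives the diversity of the average error probability.
\end{itemize}

The MFD property is due to~\cite{ALB}, and our proof of necessity follows the idea of \cite[Lemma~6]{ALB}, which is to move Bob's photons into the bins of a competing word. The other tools are classical. Bounding a pairwise error by the overlap of two likelihoods underlies the Bhattacharyya bound~\cite[Ch.~5]{Gallager}, and raising a metric to a convenient power is standard in mismatched decoding~\cite{Scarlett}. The dependence of the error probability on the transmitted word is also familiar in coded modulation~\cite{Caire}.

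\paragraph*{Paper Organization}
Section~\ref{sec_model} defines the channel and the decoders. Section~\ref{sec_photon} contains the one estimate that we need. Section~\ref{sec_main} proves the theorem, Section~\ref{sec_examples} gives examples and counterexamples, and Section~\ref{sec_conclusion} concludes.

%%--------------------------------------------------------------
\section{Channel Model and Notations\label{sec_model}}
\subsection{The TE-QKD Channel}
A frame $[0,N[$ has $N=2^m$ bins $[i,i+1[$, $i\in\Z_N=\{0,\ldots,N-1\}$. Differences of bin numbers are taken in $\Z$. As in~\cite{BS,ALB}, the two detectors measure $U+Z_1$ and $U+Z_2$, where $U$ is uniform on $[0,N[$, $Z_1$ and $Z_2$ are $\mathcal{N}(0,\sigma^2)$, and the three variables are independent. Let $(X,Y)$ be this pair conditioned on both measurements lying in the frame, and let $p(x,y)$ be its density. Alice keeps $\hX=\lfloor X\rfloor$ and Bob keeps $Y$. The joint density of $(\hX,Y)$ is
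\[
f_i(y)=\int_i^{i+1}p(x,y)\,dx,\qquad i\in\Z_N,\quad y\in[0,N[.
\]
Different photon pairs are independent, and the SNR is $\gamma=1/\sigma^2$. We denote by $d_i(y)$ the distance from $y$ to bin $i$.

\begin{definition}
An error probability $P(\gamma)$ has diversity order $-\lim_{\gamma\to\infty}\log P(\gamma)/\log\gamma$.
\end{definition}

\subsection{Soft Information Reconciliation}
A Gray labeling is a bijection $\phi:\F_2^m\to\Z_N$ such that the labels of adjacent bins differ in exactly one bit. It acts on words label by label. Let $\cC$ be a linear $[n,k,d_{Hmin}\ge 2]_q$ code, with $q$ a power of $2$, and let $\cC_b$ be its binary image. We make the alignment assumption of~\cite{ALB}: one of $m$ and $n\log_2 q$ divides the other. If $m$ divides $n\log_2 q$, a word occupies $L=(n\log_2 q)/m$ photons. Otherwise, one photon carries several words. As in~\cite{ALB}, we then replace $\cC$ by the direct sum of that many copies, which has the same minimum distance and has $L=1$. In both cases, $\cC_b\subseteq(\F_2^m)^L$.

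From her $L$ photons, Alice obtains a bin vector $\hX=a\in\Z_N^L$ and the word $c_A=\phi^{-1}(a)$. Her syndrome reveals the coset $c_A+\cC_b$. We call the vectors $b\in\phi(c_A+\cC_b)$, $b\ne a$, the \emph{competitors} of $a$. Bob observes $Y=y\in[0,N[^L$ and selects, among $a$ and its competitors, a vector $b$ that maximizes
\begin{equation}
M_b(y)=\prod_{\ell=1}^{L}M_{b_\ell}(y_\ell).
\end{equation}
Ties are broken arbitrarily. We consider two choices of the positive metric $M_i$.
\begin{itemize}
\item The \emph{exact} maximum {\em a posteriori} decoder has $M_i=f_i$.
\item The \emph{simplified} decoder of \cite[(13)--(15)]{ALB} maximizes the product of the quantities
\begin{equation}
\label{eq_A}
A_i(y)=
\begin{cases}
1-\tfrac12 e^{-\gamma(y-i)^2/2}-\tfrac12 e^{-\gamma(y-i-1)^2/2}, & y\in[i,i+1[,\\[1mm]
\tfrac12 e^{-\gamma d_i(y)^2/2}-\tfrac12 e^{-\gamma(d_i(y)+1)^2/2}, & \text{otherwise}.
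\end{cases}
\end{equation}
Here we take $M_i=\sqrt{A_i}$. The square root does not change any decision.
\end{itemize}

Let $P_e(c_A)$ be the word error probability given Alice's word $c_A$, and let $P_e$ be its average over $c_A$. The bit error probabilities are within a factor $mL$ of these, so they have the same diversity.

We write $F\lesssim G$ if $F\le KG$ for all sufficiently small $\sigma$, where $K$ and the threshold on $\sigma$ depend only on $N$ and $L$. We write $F\asymp G$ if $F\lesssim G$ and $G\lesssim F$.

%%--------------------------------------------------------------
\section{Bounds for a Single Photon\label{sec_photon}}
The next lemma contains everything that we use about the channel and the two metrics.

\begin{lemma}
\label{lem_photon}
For both decoders, all $i\in\Z_N$, and all $x,y\in[0,N[$,
\begin{gather}
p(x,y)\asymp\sigma^{-1}e^{-\gamma(x-y)^2/4},\label{eq_density}\\
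f_i(y)\lesssim M_i(y)\lesssim e^{-\gamma d_i(y)^2/4}.\label{eq_sandwich}
\end{gather}
Moreover, $f_i(y)\asymp1$ for $y$ in bin $i$. In particular, $\pr(\hX=i)\asymp1$.
\end{lemma}
\begin{IEEEproof}
A Gaussian curve of height $1$ and standard deviation $\asymp\sigma$ has integral $\asymp\sigma$ over any interval of length at least $1$ that contains its center. Now $p(x,y)$ is proportional to
\[
\int_0^N e^{-\gamma[(x-u)^2+(y-u)^2]/2}\,du
=e^{-\gamma(x-y)^2/4}\int_0^N e^{-\gamma\left(u-\frac{x+y}{2}\right)^2}du
\asymp\sigma e^{-\gamma(x-y)^2/4}.
\]
The integral of this function over $[0,N[^2$ is $\asymp\sigma^2$, so normalization gives (\ref{eq_density}). Integrating (\ref{eq_density}) over $x$ in bin $i$ gives $f_i(y)\asymp1$ for $y$ in that bin. For any $y$, with $d=d_i(y)$, it gives
\[
f_i(y)\lesssim\sigma^{-1}\int_0^\infty e^{-\gamma(d+t)^2/4}\,dt\lesssim e^{-\gamma d^2/4},
\]
because $(d+t)^2\ge d^2+t^2$. This proves (\ref{eq_sandwich}) for the exact decoder. For the simplified decoder, both lines of (\ref{eq_A}) lie between $\tfrac12(1-e^{-\gamma/8})e^{-\gamma d^2/2}$ and $e^{-\gamma d^2/2}$; in the first line, $d=0$ and one border of the bin is at least $1/2$ away from $y$. Hence $M_i(y)\asymp e^{-\gamma d^2/4}$, and (\ref{eq_sandwich}) follows again.
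\end{IEEEproof}

%%--------------------------------------------------------------
\section{Finite versus Infinite Diversity\label{sec_main}}
\subsection{The MFD Property at a Word}
\begin{definition}[Full MFD and MFD Deficiency at a Word]
\label{def_MFD}
Let $a=\phi(c_A)$. A competitor $b$ \emph{touches} $a$ if $|a_\ell-b_\ell|\le1$ for all $\ell$. Its \emph{weight} is then the number of indices $\ell$ with $a_\ell\ne b_\ell$. The code is \emph{full MFD at $c_A$} for the weight $\omega$ if $a$ has a touching competitor of weight $\omega$. It is \emph{MFD deficient at $c_A$} if $a$ has no touching competitor.
\end{definition}

For $c_A=0$, these are the notions of~\cite{ALB}. Indeed, a code is called full MFD there if some codeword of binary weight $\omega>0$ has $\omega$ labels whose bins are adjacent to the bin of the zero label. Each such label has weight one. So the condition says that all the other labels are zero, i.e., that the bin vector of the codeword touches $\phi(0)$ with weight $\omega$.

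By the Gray property, the word of a touching competitor of weight $\omega$ differs from $c_A$ by a codeword of binary weight $\omega$. Therefore,
\begin{equation}
\label{eq_weight}
d_{Hmin}(\cC_b)\le\omega\le L.
\end{equation}

\subsection{Diversity under Soft-Decision Decoding}
\begin{lemma}[Necessary Condition]
\label{lem_necessary}
If $\cC$ is full MFD at $c_A$ for the weight $\omega$, then $P_e(c_A)\gtrsim\sigma^\omega$ for both decoders.
\end{lemma}
\begin{IEEEproof}
If $y$ is in bin $j$ and $d_i(y)\ge R\sigma$, Lemma~\ref{lem_photon} gives $M_j(y)\gtrsim1$ and $M_i(y)\lesssim e^{-R^2/4}$. Fix a constant $R$ so large that these bounds force $M_j(y)>M_i(y)$.

Let $b$ touch $a=\phi(c_A)$ with weight $\omega$, and consider the following event. Where $b_\ell=a_\ell$, we only require $\hX_\ell=a_\ell$. Where $b_\ell\ne a_\ell$, we require $X_\ell$ to be in bin $a_\ell$ within $\sigma$ of the common border of the two bins, and $Y_\ell$ to be in bin $b_\ell$ at a distance between $R\sigma$ and $(R+1)\sigma$ from that border. This is a square of area $\sigma^2$, on which $p\gtrsim\sigma^{-1}$ by (\ref{eq_density}). By independence, the event has probability $\gtrsim\sigma^\omega$. On this event, $\hX=a$ and $M_b(Y)>M_a(Y)$, so Bob is wrong.
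\end{IEEEproof}

\begin{theorem}
\label{thm_soft}
Let the channel, the Gray labeling, and the aligned linear code $\cC$ be as in Section~\ref{sec_model}. For both decoders and every word $c_A$ of Alice, the following statements hold.
\begin{enumerate}
\item $P_e(c_A)$ has infinite diversity if and only if $\cC$ is MFD deficient at $c_A$. In that case, $P_e(c_A)=\cO(e^{-\gamma/16})$.
\item $P_e(c_A)$ has finite diversity if and only if $\cC$ is full MFD at $c_A$ for some weight. In that case, $P_e(c_A)=\Theta(\gamma^{-\omega_0/2})$, where $\omega_0$ is the least such weight.
\item If $L<d_{Hmin}(\cC_b)$, then $P_e(c_A)$ has infinite diversity.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $a=\phi(c_A)$. An error requires $M_b(Y)\ge M_a(Y)$ for one of the fewer than $N^L$ competitors~$b$. Given $\hX=a$, the density of $Y$ is $\prod_\ell f_{a_\ell}(y_\ell)/\pr(\hX=a)\lesssim M_a(y)$ by Lemma~\ref{lem_photon}. Hence,
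\begin{equation}
\label{eq_overlap}
P_e(c_A)\lesssim\sum_b\int_{[0,N[^L}\min\{M_a(y),M_b(y)\}\,dy.
\end{equation}

Suppose that $b$ does not touch $a$, so $|a_\ell-b_\ell|\ge2$ for some $\ell$. Every $y_\ell$ is at distance at least $1/2$ from bin $a_\ell$ or from bin $b_\ell$. By (\ref{eq_sandwich}), the corresponding factor of $M_a$ or $M_b$ is $\lesssim e^{-\gamma/16}$, and all other factors are $\lesssim1$. So the term of $b$ in (\ref{eq_overlap}) is $\lesssim e^{-\gamma/16}$. Together with Lemma~\ref{lem_necessary}, this proves statement~1). Statement~3) follows by (\ref{eq_weight}).

It remains to find the order in statement 2). Let $b$ touch $a$ with weight $\omega$. Where $a_\ell\ne b_\ell$, let $r_\ell$ be the common border of the two bins. The distance from $y_\ell$ to one of these bins equals $|y_\ell-r_\ell|$, so (\ref{eq_sandwich}) gives
\[
\min\{M_a(y),M_b(y)\}\le\sqrt{M_a(y)M_b(y)}\lesssim\prod_{\ell:\,a_\ell\ne b_\ell}e^{-\gamma(y_\ell-r_\ell)^2/8}.
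\]
The term of $b$ in (\ref{eq_overlap}) is therefore $\lesssim\sigma^\omega$. Summing over $b$ yields $P_e(c_A)\lesssim\sigma^{\omega_0}=\gamma^{-\omega_0/2}$, and Lemma~\ref{lem_necessary} gives the matching lower bound.
\end{IEEEproof}

\medskip
The case $c_A=0$ is \cite[Theorem~2]{ALB} for the error probability analyzed in its proof. We now average over Alice's word. Call a codeword of $\cC_b$ \emph{sparse} if it is non-zero and each of its $L$ labels has weight at most one.

\begin{corollary}
\label{cor_average}
Under the assumptions of Theorem~\ref{thm_soft}, the following are equivalent: the average error probability $P_e$ has infinite diversity; $\cC$ is MFD deficient at every word; $\cC_b$ has no sparse codeword. If they hold, as they do when $L<d_{Hmin}(\cC_b)$, then $P_e=\cO(e^{-\gamma/16})$. Otherwise, $P_e=\Theta(\gamma^{-w/2})$, where $w$ is the least weight of a sparse codeword.
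\end{corollary}
\begin{IEEEproof}
Every word of Alice has probability $\asymp1$, so $P_e\asymp\max_{c_A}P_e(c_A)$. By Theorem~\ref{thm_soft}, it is enough to show that $\cC$ is full MFD at some word for the weight $\omega$ exactly when it has a sparse codeword of weight $\omega$.

If a competitor $b$ touches $a$ with weight $\omega$, then $\phi^{-1}(a)+\phi^{-1}(b)$ is such a codeword. Conversely, let $c=(c_1,\ldots,c_L)$ be sparse of weight $\omega$. Each of the $m$ bits of the labeling takes both values in the frame, so it flips across some bin border. Thus, where $c_\ell\ne0$, we can choose adjacent bins $a_\ell,b_\ell$ whose labels differ by $c_\ell$. Elsewhere, take $a_\ell=b_\ell=0$. Then $b$ is a touching competitor of $a$ of weight $\omega$.
\end{IEEEproof}

%%--------------------------------------------------------------
\section{Examples of Short Codes\label{sec_examples}}
For $m=3$, the two Gray labelings tabulated in~\cite{ALB} are, from bin $0$ to bin $7$,
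\[
(000,100,110,010,011,111,101,001)\quad\text{and}\quad(111,101,001,000,100,110,010,011).
\]
The following examples hold for either labeling and either decoder.

\subsection{Two Binary Codes of Length $6$}
At $m=3$, the shortened $[6,3,3]_2$ Hamming code has $L=2<d_{Hmin}$. Its diversity is infinite for every word of Alice and on average, in agreement with~\cite{ALB}.

Now consider the $[6,2,2]_2$ code
\[
\cC=\{000\,000,~~010\,010,~~101\,101,~~111\,111\}.
\]
The only labels that can be adjacent to $000$ are $100$ and $001$, and no codeword contains them. So $\cC$ is MFD deficient in the sense of~\cite{ALB}, and $P_e(0)=\cO(e^{-\gamma/16})$. However, $111$ and $101$ label adjacent bins. Hence $P_e(111\,111)=\Theta(\gamma^{-1})$ and $P_e=\Theta(\gamma^{-1})$. The diversity thus varies even among words of syndrome zero, and deficiency at zero does not imply infinite diversity on average.

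\subsection{The Extended $[24,12,8]_2$ Golay Code}
As in~\cite{ALB}, take the cyclic code of length $23$ generated by $g(x)=x^{11}+x^{10}+x^6+x^5+x^4+x^2+1$ and append a parity bit $c_{23}$. Group the bits $c_0,\ldots,c_{23}$ into consecutive labels. Over $\F_2$, we have
\[
(x+x^5+x^6+x^7+x^8)\,g(x)=x+x^3+x^7+x^{10}+x^{14}+x^{15}+x^{19}.
\]
At $m=3$, the extension of this codeword reads
\[
010~~100~~010~~010~~001~~100~~010~~001.
\]
It is sparse and has the minimum weight $8$. The average diversity at $m=3$ is therefore exactly $4$, whereas the test at the zero word leads~\cite{ALB} to report infinite diversity. For $m=4,6,8$, we have $L<8$, so the infinite diversity reported there also holds on average.

%%--------------------------------------------------------------
\section{Conclusions\label{sec_conclusion}}
For a fixed aligned code on the Gray-labeled TE-QKD channel with Gaussian jitter, the diversity of soft reconciliation is decided by the competitors that touch Alice's bin vector. A touching competitor of weight $\omega$ is preferred with probability of order $\gamma^{-\omega/2}$. Any other competitor is preferred with probability $\cO(e^{-\gamma/16})$. These two facts prove the MFD criterion of~\cite{ALB} word by word, without any study of decision boundaries. Since Alice cannot choose her word, a code should be tested for sparse codewords, and this test is the same for all Gray labelings.

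\end{document}
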